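# The Limits of Hedging: Optimal Hierarchies for Accuracy-Specificity Trade-offs with Random Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can guarantee high accuracy by retreating to an internal node of a hierarchy when it is unsure of the class. We ask how much information it can then deliver if the hierarchy is the best possible one for the classes at hand. We study $n$ equally likely classes drawn independently from a population, and optimize over all trees, or over all DAGs with at most $k$ ancestors per class. Up to an explicit slack, the expected optimum is attained by a simple scheme: name the class when its likelihood ratio exceeds roughly $n$, and otherwise use a hierarchy fixed before the classes were drawn. For classes with many i.i.d. finite-valued or Gaussian attributes, and fixed $k$ and accuracy, this yields a phase transition. The optimal gain is about $\log n$ below capacity. Above capacity it falls to the Gács–Körner common information plus $O(1)$ bits, while unrestricted sets of classes retain nearly all of the mutual information. For Gaussian attributes we determine the remaining trade-off up to constant factors at low noise, and its exact exponent as the error tends to zero.

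## 1. Introduction

As a recognition system takes on more categories, there comes a point where an image no longer identifies its class. The image may still rule out nearly all of the classes. Can a well chosen hierarchy turn this knowledge into a specific and reliable answer?

Deng, Krause, Berg and Fei-Fei [7] showed how to make the best use of a *given* hierarchy. Their DARTS algorithm maximizes information gain under an accuracy guarantee by choosing a level of abstraction for each image. A poor trade-off curve then has two possible causes: the images are uninformative, or the hierarchy fails to group the classes that get confused. It is tempting to think that the second cause can always be removed, since a designer who has seen all $n$ classes has exponentially many trees to choose from.

Our goal is *to determine the accuracy-specificity trade-off of the best hierarchy.* We model the classes as independent draws from a population, which may itself have any structure. We find that tailoring the hierarchy to the drawn classes achieves essentially one thing, namely giving each class its own leaf.

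The consequences can be severe. Take standard Gaussian class prototypes in $d$ dimensions, observed with correlation $\rho$, and let $dI$ be the mutual information between a prototype and an image. While $\log n$ is safely below $dI$, the best tree gives almost $\log n$ bits. Once $\log n$ exceeds $dI$ by much more than $\sqrt{d\log d}$, it gives at most $6/(1-\rho^2)+o(1)$ bits in expectation. A classifier allowed to output arbitrary sets still gives almost $dI$ bits. The information remains in the image, but no tree can express it.

We make three contributions: (1) upper and lower bounds on the expected optimal trade-off, for any population with a likelihood ratio, that differ only by explicit slack terms (Theorem 4.1); (2) the resulting phase transition for i.i.d. finite-valued or Gaussian attributes (Theorem 5.2); and (3) for Gaussian attributes above capacity, the order of the optimal gain at low noise and its exponent at vanishing error (Theorem 5.3).

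## 2. Related Work

Work following DARTS has developed operating curves, inference rules and finite-sample guarantees for hedged predictions [21, 11, 2]. It takes the hierarchy as given. Label trees are learned from data [3, 8], but their purpose is to find a leaf quickly. Class selective rejection [13] permits arbitrary sets and is our point of comparison. Random classes have been used to study flat accuracy [23, 18]. To our knowledge, the optimum of the trade-off over hierarchies has not been determined before.

Our problem is also related to random coding, with the prototypes as codewords. Threshold decoding [20] and the normal approximation near capacity [19] describe when the class itself can be identified. Resolvability [14, 15, 22] describes the output distribution above capacity, and we borrow the truncated second moment calculation of [15]. These results do not say which *coarser* labels, defined after seeing the codebook, can be decoded. Theorem 4.1 does.

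Finally, predicting a node that contains the class resembles agreeing on common random bits. Gács and Körner [9] found the rate at which this is possible. Bogdanov and Mossel [4] bounded the agreement probability by hypercontractivity, and Lemma 5.1 is their argument applied at every level of a hierarchy. Trade-offs with communication appear in [12, 10], and our Gaussian construction adds safety margins to the coordinate threshold scheme of [10]. We go beyond this work in two ways: (1) our source is a finite codebook known to the designer, which is not a product distribution; (2) our classifier may choose its level or abstain, and we determine the dependence on a small error rate.

## 3. Formulation

Logarithms are base 2, $[\cdot]$ is the Iverson bracket, and $\mathbb E[W;E]$ is the expectation of $W$ restricted to the event $E$.

The label $Y$ is uniform on $\mathcal Y=\{1,\dots,n\}$. We identify a node with its set of leaves, so a hierarchy $H$ is a family of nonempty subsets of $\mathcal Y$ that includes the root $\mathcal Y$ and all singletons. It is a *tree* if any two nodes are nested or disjoint. It is a *$k$-DAG* if each class lies in at most $k$ nodes besides the root and its own singleton. Our results hold for either family. **For trees, of any height, read $k=1$ in every formula.**

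As in [7], a classifier $f:\mathcal X\to H$ has accuracy and reward
$$\Phi(f)=\Pr(Y\in f(X)),\qquad R(f)=\mathbb E\Big[\log\frac{n}{|f(X)|};\,Y\in f(X)\Big].$$
We optimize over the hierarchy as well:
$$G(\epsilon)=\sup_{H}\ \sup_{f:\,\Phi(f)\ge1-\epsilon}R(f).\tag{OP}$$

A *population* is a pair $(Z,X)$ of a prototype and an image, on standard Borel spaces, with marginals $\nu,\mu$ and a density $K(z,x)$ with respect to $\nu\times\mu$. The density exists whenever the mutual information is finite. We draw prototypes $Z_1,\dots,Z_n$ independently from $\nu$, and images of class $y$ have law $K(Z_y,\cdot)\mu$. Both $H$ and $f$ may depend on the prototypes. We study $\mathbb E\,G(\epsilon)$, the average over this draw.

We let $Z$ carry a uniform tag in $[0,1]$, independent of everything else. The tag does not affect $G$. It allows a set of prototypes to contain a fraction of otherwise identical ones.

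A *population hierarchy* is a finite family of measurable sets of prototypes that includes the whole space as its root. It is a tree if its members are nested or disjoint, and a $k$-DAG if each prototype lies in at most $k$ non-root members. A population classifier $g$ maps images to members. A member of mass $\beta$ has reward
$$r(\beta)=\log\frac{n}{1+(n-1)\beta},$$
where the denominator is the expected number of classes in it, given that it holds the true one. Note that
$$\log\frac1\beta-\log\Big(1+\frac1{n\beta}\Big)\le r(\beta)\le\log\frac1\beta.\tag{1}$$

## 4. The Optimal Hierarchy

Let $\iota=\log K(Z,X)$ and $p(u)=\Pr(\iota>u)$. Consider a population problem in which the class is revealed for free when $\iota>u$, and we must hedge otherwise. Its value is
$$F(u,\epsilon)=p(u)\log n+\sup\ \mathbb E\big[r(\nu(g(X)));\ \iota\le u,\ Z\in g(X)\big],$$
where the supremum is over population hierarchies and classifiers with $\Pr(\iota\le u,\ Z\notin g(X))\le\epsilon$. The drawn classes play no part in $F$. Our main result is that it nevertheless describes OP.

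**Theorem 4.1.** *There is an absolute constant $n_0$ such that the following holds for every population, every $k$ and every $n\ge n_0$. Let $\delta=1/\log n$ and $\tau=20\log(k\log n)$. For $\delta\le\epsilon\le1$,*
$$F(\log n+\tau,\ \epsilon-\delta)-\delta\ \le\ \mathbb E\,G(\epsilon)\ \le\ F(\log n-\tau,\ \epsilon+\delta)+\delta .$$

### 4.1. Attaining the Lower Bound

**Algorithm 1** Identify, else hedge

1. Fix a population hierarchy and classifier $g$, and set $u=\log n+\tau$.
2. For each member $B$, create the node $\hat B=\{y:Z_y\in B\}$ if it is nonempty. Add the singletons.
3. Given $x$, if exactly one class has $K(Z_y,x)>2^u$, predict it.
4. Otherwise predict $\hat B$ for $B=g(x)$, or the root if $\hat B$ is empty.

*Proof of the lower bound.* Let $g$ be feasible for $F(u,\epsilon-\delta)$, and let $F_g$ be its value, including the term $p(u)\log n$. Let $D$ be the event that some $y\ne Y$ passes the test in step 3. For such $y$, $Z_y$ is independent of $X$, so Markov's inequality gives $\Pr(D)\le n2^{-u}=2^{-\tau}$.

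Outside $D$, the algorithm names $Y$ when $K(Z_Y,X)>2^u$ and follows $g$ otherwise. Given $(Z_Y,X)$ with $Z_Y\in B=g(X)$, Jensen's inequality gives $\mathbb E\log(n/|\hat B|)\ge r(\nu(B))$. The expected reward is thus at least $F_g-2^{-\tau}\log n$.

Given the prototypes, the error is at most $\Pr(D\mid Z_1,\dots,Z_n)$ plus an average of $n$ i.i.d. variables in $[0,1]$ with mean at most $\epsilon-\delta$. By the inequalities of Markov and Chebyshev, it exceeds $\epsilon$ with probability at most $2^{1-\tau}/\delta+1/(n\delta^2)$. Rewards are at most $\log n$, so $\mathbb E\,G(\epsilon)\ge F_g-\delta$ for large $n$. □

### 4.2. Optimality

We must turn any hierarchy on the drawn classes into a population hierarchy that is nearly as good. A union bound fails, because there are exponentially many hierarchies and only $n$ samples.

Instead we keep the classifier's decision regions and let each prototype in the population choose its nodes, paying a price for each. The prices are dual variables that keep the nodes small. A prototype's best profit then depends on the sampled hierarchy only through the decision regions and through a placement of priced nodes in a fixed template. The following lemma controls all such profits at once.

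From now on let $u=\log n-\tau$ and $K_u=K\cdot[K\le2^u]$.

**Lemma 4.2.** *Fix, independently of the prototypes, a finite set $\mathcal U$ with prices $\pi_v\ge0$, and a family $\mathcal P$ of subsets of size at most $M$ with $\emptyset\in\mathcal P$. For functions $w_v:\mathcal X\to[0,1]$ with $\sum_vw_v\le1$, let*
$$h_w(z)=\max_{P\in\mathcal P}\sum_{v\in P}\Big(\int w_v(x)K_u(z,x)\,d\mu(x)-\pi_v\Big).$$
*Then $\Delta=\sup_w\big(\frac1n\sum_yh_w(Z_y)-\mathbb E\,h_w(Z)\big)$ is nonnegative, and*
$$\mathbb E\,\Delta\le4\sqrt{M\ln(|\mathcal U|+1)}\;2^{-\tau/2}.$$

*Proof.* Taking $w=0$ shows $\Delta\ge0$. Since $K_u$ is bounded, we may restrict $w$ to a countable $L^1$-dense set.

Maurer's contraction inequality [16] states that, for an $L$-Lipschitz function $h$ on Euclidean space, a class of vector-valued functions $\phi$, and independent random signs $\xi$,
$$\mathbb E\sup_\phi\sum_y\xi_y\,h(\phi(z_y))\le\sqrt2\,L\ \mathbb E\sup_\phi\sum_{y,v}\xi_{yv}\,\phi_v(z_y).$$
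The map $t\mapsto\max_P\sum_{v\in P}(t_v-\pi_v)$ is $\sqrt M$-Lipschitz. Symmetrization, contraction and $\sum_vw_v\le1$ therefore give
$$\mathbb E\,\Delta\le\frac{2\sqrt{2M}}n\int\mathbb E\max_{v\in\mathcal U}\Big(\sum_y\xi_{yv}K_u(Z_y,x)\Big)_+d\mu(x).$$
Given the prototypes, the sub-Gaussian maximal inequality bounds the expected maximum by $\big(2\ln(|\mathcal U|+1)\sum_yK_u(Z_y,x)^2\big)^{1/2}$. Now apply Jensen's inequality and $\iint K_u^2\,d\nu\,d\mu\le2^u=n2^{-\tau}$. □

*Proof of the upper bound.* Fix the prototypes, a hierarchy, and a classifier $f$ with $\Phi(f)\ge1-\epsilon$. Let $\eta$ be the probability, given the prototypes, that $K(Z_Y,X)>2^u$. It is an average of $n$ i.i.d. variables in $[0,1]$ with mean $p=p(u)$.

**Step 1: a normal form.** We construct nodes $v$, each with a set $B_v\subseteq\mathcal Y$ of density $\beta_v=|B_v|/n>0$, a reward $0\le c_v\le\log(1/\beta_v)$, and a region $A_v\subseteq\mathcal X$. The regions are disjoint. We also specify *patterns*, the sets of nodes that one prototype may join.

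- *Trees.* Put $M=\lfloor4\log^2n\rfloor+1$. For $0\le j<M$, level $j$ consists of the maximal nodes of density at most $2^{-j\delta/4}$, with $c_v=j\delta/4$. Each level partitions $\mathcal Y$ and refines the previous one, so the levels form a layered tree. Put $x$ in the region of the node containing $f(x)$ at level $\lfloor(4/\delta)\log(n/|f(x)|)\rfloor$. The patterns are the empty set and the downward paths from the root.
- *$k$-DAGs.* Put $M=k+1$. Keep all non-singleton nodes, with $c_v=\log(1/\beta_v)$ and $A_v=f^{-1}(B_v)$. The patterns are the sets with at most $k$ non-root nodes.

In both cases $\{v:y\in B_v\}$ is a pattern for every $y$. Patterns have size at most $M$, so $\sum_v\beta_v\le M$. Define
$$\phi_v(z)=\int_{A_v}K_u(z,x)\,d\mu(x),\qquad Q_v=\frac1n\sum_{y\in B_v}\phi_v(Z_y),$$
and set $Q^{(1)}=\sum_vQ_v$ and $Q^{(2)}=\sum_vc_vQ_v/\log n$.

On the event $K\le2^u$, correct singleton predictions have total probability at most $2^u/n=2^{-\tau}$. Rounding the levels loses at most $\delta/4$ bits and creates no errors. Hence
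$$Q^{(1)}\ge1-\eta-\epsilon-2^{-\tau},\qquad R(f)\le(\eta+2^{-\tau}+Q^{(2)})\log n+\delta/4.\tag{2}$$

**Step 2: a template.** Let $m=\lceil M\log^3n\rceil$, and allow the prices $0,1/m,\dots,1$.

- *Trees.* Let $\mathcal U$ be a forest with $M$ levels. The top level, and the children of each node above the bottom level, consist of $n$ nodes of each price. Let $\mathcal P$ consist of the empty set and the downward paths from the top.
- *$k$-DAGs.* Let $\mathcal U$ have one root and $kn$ other elements of each price. Let $\mathcal P$ consist of the sets with at most one root and at most $k$ other elements.

The template does not depend on the prototypes. We have $M\le5k\log^2n$ and $\ln(|\mathcal U|+1)=O(M\log(nm))$, so Lemma 4.2 gives $\mathbb E\,\Delta\le\log^{-6}n$ for large $n$.

Any normal form, with any allowed prices, embeds in $\mathcal U$. If we set $w_v=0$ on unused elements, then the maximum over $\mathcal P$ equals the maximum over the original patterns. Indeed, deleting the unused elements from a member of $\mathcal P$ leaves a pattern and does not lower the sum.

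**Step 3: duality.** An *assignment* maps each prototype $z$ measurably to a pattern. Let $B'_v$ be the set of prototypes that join $v$, and let $T_v=\mathbb E[\phi_v(Z);Z\in B'_v]$. Form $T^{(1)},T^{(2)}$ from the $T_v$ as we formed $Q^{(1)},Q^{(2)}$. Consider
$$\text{maximize}\ \ \min_{i=1,2}\big(T^{(i)}-Q^{(i)}\big)\quad\text{subject to}\quad\nu(B'_v)\le\beta_v\ \text{ for all }v.$$
Two assignments can be mixed using the tag, so the achievable vectors $(T_v,\nu(B'_v))_v$ form a convex set. The empty assignment is strictly feasible. By Lagrange duality, the optimal value is the infimum over $\theta\in[0,1]$ and $\pi\ge0$ of
$$\sum_v\pi_v\beta_v+\mathbb E\max_P\sum_{v\in P}\big(\omega_v\phi_v(Z)-\pi_v\big)-\sum_v\omega_vQ_v,\tag{3}$$
where $\omega_v=\theta+(1-\theta)c_v/\log n\in[0,1]$.

Since $\sum_v\phi_v\le1$, a pattern containing a price of at least 1 is no better than the empty pattern. We may therefore assume $\pi_v\le1$. Round each price up to an allowed price $\pi'_v$. This increases (3) by at most $M/m$.

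Now embed the priced normal form in the template, with $w_v(x)=\omega_v[x\in A_v]$. The nodes containing a class $y$ form a pattern, so
$$\sum_v\omega_vQ_v-\sum_v\pi'_v\beta_v=\frac1n\sum_y\sum_{v:\,y\in B_v}\big(\omega_v\phi_v(Z_y)-\pi'_v\big)\le\frac1n\sum_yh_w(Z_y)\le\mathbb E\,h_w(Z)+\Delta .$$
Thus (3) is always at least $-\Delta-M/m$. Some feasible assignment therefore has $T^{(i)}\ge Q^{(i)}-\kappa$ for $i=1,2$, where $\kappa=\Delta+2M/m$.

**Step 4: the population classifier.** Enlarge the root's set to the whole space. The sets $B'_v$ then form a population hierarchy of the required family. Let $g$ predict $B'_v$ on $A_v$ and the root elsewhere. By (2),
$$\Pr(\iota\le u,\ Z\notin g(X))\le1-p-T^{(1)}\le\epsilon+(\eta-p)+2^{-\tau}+\kappa .$$
For a non-root node with $\beta'_v=\nu(B'_v)>0$, inequality (1) gives $r(\beta'_v)\ge c_v-2/(n\beta'_v)$. Also $T_v\le2^u\mu(A_v)\beta'_v$. The root has $c_v=0$, so
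$$\mathbb E\big[r(\nu(g(X)));\ \iota\le u,\ Z\in g(X)\big]\ge T^{(2)}\log n-2^{1-\tau}.$$

Suppose that $\Delta$ and $\eta-p$ are both at most $\log^{-3}n$. For large $n$, $g$ is then feasible for $F(u,\epsilon+\delta)$, and (2) gives $R(f)\le F(u,\epsilon+\delta)+\delta/2$. This event does not depend on the hierarchy or on $f$. It fails with probability at most $\log^{-3}n+(\log^6n)/n$. Since $G\le\log n$, its failure adds at most $\delta/2$ to $\mathbb E\,G(\epsilon)$. □

## 5. Scaling Up the Number of Classes

**Attribute models.** Let $(Z,X)$ consist of $d$ independent copies of an attribute $(Z^1,X^1)$. The attribute is either finite-valued, or a standard Gaussian pair with correlation $\rho\in(0,1)$. Let $I>0$ and $V$ be the mean and variance of its log likelihood ratio. We call $dI$ the *capacity*. We write $\Psi(t)$ for the upper tail of the standard normal distribution.

For a finite attribute, join $z$ to $x$ whenever the pair has positive probability. The connected component of this graph is determined by $Z^1$ and also by $X^1$. Its entropy $J\le I$ is the Gács–Körner common information. For Gaussian attributes $J=0$.

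**A bound on population hierarchies.** We use the hypercontractive inequality
$$\big\|\mathbb E[w(X)\mid Z]\big\|_2\le\|w(X)\|_{1+\rho^2}\quad\text{for all }w.\tag{4}$$
It holds for Gaussian pairs with correlation $\rho$ [17]. It also holds, for some $\rho\in(0,1)$, for every finite pair with a connected graph, and it is preserved under products [1]. For a general finite attribute, fix a $\rho$ that works within each component. In all cases put $\sigma^2=1-\rho^2$.

For a population classifier define
$$q(s)=\Pr\big(Z\in g(X),\ \nu(g(X))\le2^{-s}\big),$$
$$R_\infty(g)=\mathbb E\Big[\log\frac1{\nu(g(X))};\,Z\in g(X)\Big]=\int_0^\infty q(s)\,ds .$$
For $s>0$, let $B_j$ be the maximal members of mass at most $2^{-s}$. Split the images with $\nu(g(x))\le2^{-s}$ into disjoint regions $A_j$ on which $g(x)\subseteq B_j$. We call this the *slice at $s$*. With $\alpha_j=\mu(A_j)$ and $\beta_j=\nu(B_j)$, we have $\sum_j\alpha_j\le1$ and $\sum_j\beta_j\le k$.

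**Lemma 5.1.** *Under (4), $q(s)\le\sqrt k\,2^{-s\sigma^2/4}$ and $R_\infty(g)\le(2\log k+6)/\sigma^2$.*

*Proof.* By Cauchy–Schwarz, (4) and Hölder's inequality,
$$q(s)\le\sum_j\alpha_j^{1/(1+\rho^2)}\beta_j^{1/2}\le\Big(\sum_j\beta_j^{1+\sigma^2/(2\rho^2)}\Big)^{\rho^2/(1+\rho^2)}\le\big(k\,2^{-s\sigma^2/2}\big)^{1/(1+\rho^2)}.$$
As $q\le1$, we have $q^2\le q^{1+\rho^2}$, which gives the first claim. Integrating $\min(1,\sqrt k\,2^{-s\sigma^2/4})$ gives the second. □

**The phase transition.** Let $G_\infty(\epsilon)$ be the supremum of $R_\infty(g)$ over all $d$ and all population hierarchies and classifiers with $\Pr(Z\notin g(X))\le\epsilon$.

**Theorem 5.2.** *Fix the attribute, $k$, and $\epsilon\in(0,1]$, and let $n,d\to\infty$.*

*(a) If $(\log n-dI)/\sqrt d\to-\infty$, then $\mathbb E\,G(\epsilon)=(1-o(1))\log n$.*

*(b) If $V>0$ and $(\log n-dI)/\sqrt{dV}\to t\in\mathbb R$, then $\mathbb E\,G(\epsilon)/d\to I\,\Psi(t)+J\,(1-\Psi(t))$.*

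*(c) If $(\log n-dI)/\sqrt{d\log d}\to\infty$, then*
$$dJ-o(1)\le\mathbb E\,G(\epsilon)\le dJ+\frac{2\log k+6}{\sigma^2}+o(1).$$
*If also $J=0$, then $\mathbb E\,G(\epsilon)\to G_\infty(\epsilon)$.*

*In regime (c), with probability tending to 1, a classifier that outputs arbitrary sets has accuracy at least $1-\epsilon$ and reward at least $(1-o(1))dI$.*

*Proof.* Call the set of prototypes with a given sequence of components a *cell*. In the Gaussian case there is one cell. The image determines the cell $C$ of $Z$. The variable $\gamma=\log(1/\nu(C))$ is a sum of $d$ bounded i.i.d. terms with mean $J$.

Given $C$, the population satisfies (4), and a hierarchy restricts to one of the same family. Moreover, $\log(1/\nu(B))\le\gamma+\log(1/\nu(B\mid C))$. Applying Lemma 5.1 within each cell gives, for all $u$ and $\epsilon'\ge0$,
$$F(u,\epsilon')\le p(u)\log n+\mathbb E[\gamma;\,\iota\le u]+(2\log k+6)/\sigma^2.\tag{5}$$
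Predicting the cell is never wrong, so
$$F(u,\epsilon')\ge p(u)\log n+\mathbb E[r(2^{-\gamma});\,\iota\le u].\tag{6}$$
We now apply Theorem 4.1 with $u=\log n\pm\tau$.

In (a), $\tau=O(\log d)$, so $p(u)\to1$ by Chebyshev's inequality. In (b), $p(u)\to\Psi(t)$ by the central limit theorem. By (1), $r(2^{-\gamma})$ lies between $\min(\gamma,\log n)-1$ and $\gamma$. Since $J\le I$, both $\gamma/d$ and $r(2^{-\gamma})/d$ tend to $J$ in $L^1$, and (5) and (6) have the same first-order limit.

In (c), put $\lambda=\log n-dI$. Eventually $\tau\le\lambda/2$. The summands of $\iota$ are bounded or are quadratic in Gaussians. Bernstein's inequality thus bounds both $p(u)$ and $\Pr(\gamma>\log n-\tau)$ by
$$\exp\big(-\Omega(\min(\lambda^2/d,\lambda))\big)=o(1/\log n).$$
Since $\gamma=O(d)=O(\log n)$, the bounds in (c) follow from (1), (5) and (6).

Suppose $J=0$. Then $G_\infty$ is finite and nondecreasing. For $0<\theta<1$, extra attributes supply independent events with probability arbitrarily close to $\theta$ from below. Predicting the root outside such an event shows $G_\infty(\theta\epsilon)\ge\theta G_\infty(\epsilon)$. Hence $G_\infty$ is continuous for $\epsilon>0$.

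We have $F(u,\epsilon+\delta)\le p(u)\log n+G_\infty(\epsilon+\delta+p(u))$. Conversely, any fixed $g$ with error below $\epsilon$ can be used on the first attributes. It is eventually feasible for $F(u,\epsilon-\delta)$, with value at least $R_\infty(g)-o(1)$. This proves the convergence.

For arbitrary sets, let $u'=dI-d^{2/3}$. Output all $y$ with $K(Z_y,x)>2^{u'}$, or the root if there are none. Averaged over the prototypes, this list contains $Y$ with probability $1-o(1)$ and has expected size at most $2n2^{-u'}$. So with probability $1-o(1)$ it is correct and earns at least $u'-\log(2d)$. Markov's inequality over the prototypes completes the proof. □

**The trade-off that remains.** For Gaussian attributes, the curve above capacity tends to $G_\infty$, which depends on neither $n$ nor $d$. We now find its shape.

**Theorem 5.3.** *Consider Gaussian attributes and $0<\epsilon\le1/2$. Put $\ell=\ln(2k)$, $L=\ln(1/\epsilon)$ and*
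$$\Lambda=\frac{\ell^2}{\sigma^2(\ell+L)}.$$

*(a) If $\sigma^2(\ell+L)\le\ell/120$, then $G_\infty(\epsilon)=\Theta(\Lambda)$, with absolute constants.*

*(b) For fixed $\rho$ and $k$, $G_\infty(\epsilon)=\epsilon^{\,1-\rho+o(1)}$ as $\epsilon\to0$.*

In the range of (a), the best tree gives $\Theta(1/(\sigma^2\ln(1/\epsilon)))$ bits, so squaring the error rate costs only a constant factor. For DAGs, the gain grows quadratically in $\log k$ until $k$ reaches about $1/\epsilon$, and linearly afterwards.

*Proof.* We use two theorems of Borell, valid in every dimension. Let $\mu(A)=\alpha=\Psi(a)$ and $\nu(B)=\beta=\Psi(b)$. The half-space theorem [6] and reverse hypercontractivity [5] give, respectively,
$$\Pr(X\in A,\ Z\notin B)\ge\Pr(X^1>a,\ Z^1\le b),\tag{7}$$
$$\Pr(X\in A,\ Z\notin B)\ge\big(\alpha(1-\beta)\big)^{1/(1-\rho)}.\tag{8}$$
The tag is harmless here: Gaussian measure has no atoms, so for fixed $A$ and $\beta$ the left side is minimized by an untagged set. In any slice of a classifier with error at most $\epsilon$, the numbers $e_j=\Pr(X\in A_j,Z\notin B_j)$ sum to at most $\epsilon$.

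*Upper bound in (a).* If $L\le7\ell$, Lemma 5.1 suffices. Otherwise $\sqrt\epsilon\le1/8$, and we define $t>0$ by $\Psi(t)=2\sqrt\epsilon$. Take the slice at $s\ge2$, ignoring regions of measure zero. The regions with $e_j>\sqrt\epsilon\,\alpha_j$ have total measure at most $\sqrt\epsilon$.

For any other region, write $\beta_j=\Psi(b)$ and $\alpha_j/2=\Psi(a')$. Restricting the right side of (7) to $X^1\le a'$ gives
$$\sqrt\epsilon\,\alpha_j\ge e_j\ge\frac{\alpha_j}2\,\Psi\Big(\frac{\rho a'-b}\sigma\Big).$$
Hence $a'\ge b+\sigma t$, and $\alpha_j\le2\Psi(b+\sigma t)\le2\beta_je^{-b\sigma t}$. Both $\beta_j$ and $\Psi(t)$ are at most $1/4$, so $bt\ge c\sqrt{sL}$ for an absolute $c>0$. Summing over $j$ and combining with Lemma 5.1,
$$q(s)\le\min\big(1,\ e^{\ell-c\sigma\sqrt{sL}}\big)+\min\big(\sqrt\epsilon,\ \sqrt k\,2^{-s\sigma^2/4}\big).$$
The first term integrates to $(\ell^2+2\ell+2)/(c^2\sigma^2L)$. The second integrates to $O(\sqrt\epsilon\,L/\sigma^2)=O(1/(\sigma^2L))$. The range $s<2$ adds at most 2. Since $\Lambda\ge120\ell$, the total is $O(\Lambda)$.

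*Lower bound in (a).* Set
$$a=\sqrt\Lambda/9,\qquad t=2\sqrt{\ell+L},\qquad b=\rho a-\sigma t,\qquad a_0=\rho b-\sigma t .$$
From $\Lambda\ge120\ell$ we get $a\ge1$, $\sigma t\le0.15a$ and $b\ge a/2$. Also $a^2\sigma^2\le\ell/81$ and $a\sigma t=2\ell/9$. The Gaussian hazard rate is at most $2a$ on $(-\infty,a]$, and $a-a_0\le\sigma^2a+2\sigma t$. Therefore
$$\Psi(b)\le\Psi(a_0)\le\Psi(a)\,e^{2a^2\sigma^2+4a\sigma t}\le2k\,\Psi(a).$$

Use $d=\lceil1/(4\Psi(a))\rceil$ attributes, so that $(d-1)\Psi(a)\le1/4\le d\Psi(a)\le1/2$. Let $B_j$ contain the prototypes in which coordinate $j$ exceeds $b$ and at most $k$ coordinates do. These sets form a $k$-DAG, and a tree when $k=1$. Predict $B_j$ if coordinate $j$ of the image is the only one above $a$ and at most $k$ coordinates are above $a_0$. Otherwise predict the root.

By Markov's inequality on the other $d-1$ coordinates, the prediction is not the root with probability at least $\frac14(1-\frac14-\frac12)=\frac1{16}$. An error requires a coordinate $i$ with either $X^i>a$ and $Z^i\le b$, or $Z^i>b$ and $X^i\le a_0$. Its probability is at most
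$$d\,(\Psi(a)+\Psi(b))\,\Psi(t)\le\Big(\frac12+k\Big)\frac{\epsilon^2}{8k^2}\le\min\Big(\epsilon,\frac3{64}\Big).$$
Thus $R_\infty\ge\frac1{64}\log(1/\Psi(b))\ge b^2/128=\Omega(\Lambda)$.

*Upper bound in (b).* In the slice at $s$, at most $4k$ sets have mass above $1/4$. Merge the others greedily, along with their regions, into at most $4k+1$ unions of mass at most $1/2$. Each resulting set has $1-\beta\ge\min(1,s)/2$ and error at most $\epsilon$. By (8),
$$q(s)\le18k\,\epsilon^{1-\rho}/\min(1,s).$$
Use this bound for $\epsilon\le s\le(4/\sigma^2)\log(1/\epsilon)$, the bound $q\le1$ for smaller $s$, and Lemma 5.1 for larger $s$. The result is $G_\infty(\epsilon)=O(\epsilon^{1-\rho}L)$.

*Lower bound in (b).* Let $b=\sqrt{(1-\rho)L}$. Predict the set $\{z:z^1>-b\}$ when $X^1>b$, and the root otherwise. The error is at most $\Pr(X^1-Z^1>2b)\le e^{-b^2/(1-\rho)}=\epsilon$. The set has reward at least $\Psi(b)$ and is correctly predicted with probability at least $\Psi(b)/2$. Hence $G_\infty(\epsilon)\ge\Psi(b)^2/2=\Omega(\epsilon^{1-\rho}/L)$. □

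## 6. Conclusion

We have studied the accuracy-specificity trade-off when the hierarchy is optimized along with the classifier. For equally likely, independently drawn classes, the expected optimum has, up to explicit slack, two sources: identifying the class outright, and structure already present in the population. In the attribute models, a population without common information leaves only a bounded number of bits once identification fails, for every tree and every DAG with a fixed number of ancestors per class. Our results concern what is attainable with known distributions. They do not provide an efficient way to find the best population hierarchy.
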